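# Heavily Constrained SGD in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a violated constraint among $m$ normally takes a pass over all of them. We show that, for linear, convex quadratic and second-order cone constraints, $N$ adaptively chosen searches can be answered at a total cost of $\tilde O(m+N)$ constraint checks, including all arithmetic. A search may overlook a violation, but a weighted average of the queried points is always exactly feasible. As a result, any convex objective can be minimized subject to $m$ linear constraints in $\mathbb R^d$, at the rate of $T$ steps of projected SGD, in time $O(dT)+\tilde O(md+d^4)$. No projection onto the constraints is needed, and their conditioning enters only through logarithms. The same tool solves dense convex quadratically constrained programs to high accuracy in time $\tilde O(md^2+d^3)$, which is nearly linear when $m\ge d$.

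## 1 Introduction

Prior knowledge about a learning problem often takes the form of constraints, and these can far outnumber the parameters. Unconstrained stochastic gradient descent (SGD) spends $O(d)$ time per step. With $m$ linear constraints, even testing an iterate for feasibility takes $O(md)$ time, and projecting it takes longer.

Mahdavi et al. (2012) replaced all projections but the last with a penalty, which must still be evaluated on every constraint at every step. The LightTouch algorithm of Cotter, Gupta and Pfeifer (2016) instead samples constraints from a learned distribution, and needs $\tilde O(1/\epsilon^2+m/\epsilon^{3/2})$ constraint checks. Three other costs remain. Each iteration performs $O(m)$ arithmetic operations. The iteration count is multiplied by the square of a penalty parameter $\gamma$, which can be arbitrarily large. Finally, the result must be projected.

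Ideally, one would pay for unconstrained SGD, pay to read the constraints, and pay for nothing else. For black-box constraints this is impossible: in high dimension, $\Omega(m/\epsilon^{2/3})$ checks are necessary (Carmon et al., 2021; see Asi et al., 2021, for a matching algorithm). We show that it is possible, up to logarithmic factors and a term depending only on $d$, for the standard classes of explicitly given constraints.

Our main tool is a *lazy separation oracle*, LazyCheck. It assigns each queried point a weight, and either accepts the point or names a violated constraint. An accepted point need not be feasible, but the weighted average of all queried points is. Under this weaker promise, a query has the amortized cost of polylogarithmically many constraint checks (Theorem 1). Section 3 derives the following consequences.

- Under the assumptions of Cotter et al., with linear constraints, accuracy $\epsilon$ is reached in total time $\tilde O(md+d(1+\gamma^2)/\epsilon^2)$ (Theorem 2).
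- Without any bound on $\gamma$, an exactly feasible $\epsilon$-suboptimal point is found from the optimal $O(1/\epsilon^2)$ stochastic subgradients, in time $O(d/\epsilon^2)+\tilde O(md+d^4)$. For convex quadratic constraints, $md$ becomes the input size $md^2$ (Theorem 3).
- With exact subgradients, high accuracy is reached in time $\tilde O(\text{input size}+d^3)$ for linear constraints, convex quadratic constraints, and second-order cones of dimension $O(d)$ (Theorems 4 and 5). A bound of this form was known for linear programs (van den Brand et al., 2020).

Several ingredients are borrowed. Sampling constraints and remembering their last values follows Cotter et al., who also suggested aggregating constraints, by taking maxima. Tracking slacks with linear sketches is central to van den Brand et al. (2020). Updating an estimate with probability proportional to its change appears in Koufogiannakis and Young (2014). We use the Cauchy sketch of Indyk (2006), and hide its randomness by rejection sampling, as do Carmon et al. (2024). What is new, to our knowledge, is the lazy oracle and its amortized analysis, which holds for an arbitrary sequence of queries.

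## 2 Constraints That Can Be Added Up

**Table 1: Key notation.**

| Symbol | Description |
|---|---|
| $\mathcal W,\ D,\ \Pi$ | Domain, its diameter, and Euclidean projection onto it |
| $f,\ G$ | Objective, and a bound on its stochastic subgradients |
| $g_i,\ g$ | Constraint functions, and $g=\max_i g_i$ |
| $w^*,\ f^*$ | A constrained minimizer, and its value |
| $\phi,\ r$ | Feature map of the constraints, and its dimension |
| $\beta$ | Size of the interior of the feasible set |
| $\sigma$ | Margin used by the oracle |
| $\alpha_t,\ W,\ \bar w$ | Weight of query $t$, total weight, weighted average |
| $S_i,\ \mu_i$ | Accumulated slack, and its remembered value |
| $\delta,\ \ell$ | Failure probability in $(0,1/2)$, and $\ell=\sqrt{\ln(4/\delta)}$ |

We study the problem

$$\min_{w\in\mathcal W} f(w)\qquad\text{s.t.}\quad g_i(w)\le 0,\quad i=1,\dots,m. \tag{1}$$

Here $\mathcal W\subset\mathbb R^d$ is compact and convex, and $\Pi$ takes $O(d)$ time. The objective is convex and $G$-Lipschitz. Its stochastic subgradients $\check\Delta$ are conditionally unbiased and have norm at most $G$.

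Time is measured in real arithmetic operations and draws from standard distributions. Calls to the oracle for $f$ are counted separately. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and in $1/\delta$.

### 2.1 The Constraint Class

We assume that each $g_i$ is convex and has the form

$$g_i(w)=\langle a_i,\phi(w)\rangle,\qquad a_i\in\mathbb R^r,\quad r\ge d .$$

One coordinate of $\phi$ is the constant $1$. Both $\phi(w)$ and a subgradient of any $g_i$ can be computed in $O(r)$ time. The input therefore has size $mr$. Linear constraints have $r=d+1$, and convex quadratic constraints have $r=O(d^2)$. After a common rescaling, $|g_i|\le1$ on $\mathcal W$.

The point of this assumption is that a precomputed linear combination of constraints costs no more to evaluate than a single constraint. Section 3.5 extends it to conic constraints.

### 2.2 Conditioning

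Except in Theorems 1, 2 and 5, we assume that $\mathcal W$ contains a ball of radius $\beta D$ on which $g\le-\beta$, for a known $\beta\in(0,1/2)$. The location of the ball is unknown, and our bounds depend on $\beta$ only through $\ln(1/\beta)$.

**Lemma 1.** *Let $\theta\in(0,1]$ and $\sigma=\theta\beta$. There is a ball $B(u,\sigma D)\subseteq\mathcal W$ on which $g\le-\sigma$ and $f\le f^*+\theta GD$. Suppose that either $p\notin\mathcal W$ and $a=p-\Pi(p)$, or $p\in\mathcal W$, $g_i(p)>-\sigma$ and $a\in\partial g_i(p)$. Then $a\ne0$ and*

$$\langle a,u-p\rangle\le-\sigma D\|a\| .$$

*Proof.* If $B_0$ is the assumed ball, take $(1-\theta)w^*+\theta B_0$ and use convexity. In both cases $\langle a,u'-p\rangle<0$ for every $u'$ in this ball. Maximizing over $u'$ gives the inequality. ∎

## 3 A Lazy Touch

We first describe the oracle, and then use it in three optimization algorithms.

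### 3.1 LazyCheck: Separation on Average

Fix a margin $\sigma$, and let $v_i(w)=-g_i(w)-\sigma$. Suppose that earlier queries $w_t$ received weights $\alpha_t$. The *accumulated slack* of constraint $i$ is

$$S_i=(1+\kappa_i)e^{-\Lambda}+\sum_t\alpha_t\,v_i(w_t),$$

where $\Lambda$ is a logarithmic factor and $\kappa_i$ counts how often constraint $i$ has been refreshed. We store only $Z=\sum_t\alpha_t\phi(w_t)$ and the counters, from which any one $S_i$ can be computed in $O(r)$ time. If every $S_i$ is positive and the total weight is at least $1$, convexity implies that the weighted average is feasible.

Given a new point, Algorithm 1 raises its weight continuously from zero. Each constraint carries a random clock, which rings at a rate proportional to the relative speed of its accumulated slack. When a clock rings, that constraint is checked. If it is violated, the query ends.

> **Algorithm 1 (LazyCheck).** Initially $Z=0$, $\kappa_i=0$ and $\mu_i=e^{-\Lambda}$.
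>
> On a query $w\in\mathcal W$ with weight cap $h\in(0,1]$, set $\alpha=0$ and repeat:
>
> 1. Draw the time $\tau$ and index $i$ of the first ring among independent exponential clocks with rates $\lambda_j=\Lambda|v_j(w)|/\mu_j$.
> 2. Let $\tau'=\min\{\tau,h-\alpha\}$. Add $\tau'\phi(w)$ to $Z$, and $\tau'$ to $\alpha$.
> 3. If $\alpha=h$, return $\alpha$ and **accept**.
> 4. Increment $\kappa_i$, and then set $\mu_i=S_i$.
> 5. If $v_i(w)<0$, return $\alpha$ and **reject**, naming $i$.

Three observations explain why this works.

First, a slack is very unlikely to halve before its clock rings. All slacks therefore stay positive.

Second, the number of rings of constraint $i$ is about $\Lambda$ times the total variation of $\ln S_i$. A ring during a decrease ends a query, so there are at most $N$ such rings over all constraints. Since $\ln S_i$ cannot rise more than $O(\Lambda)$ above its initial value, its total increase exceeds its total decrease by at most $O(\Lambda)$. Hence there are $O(N+m\Lambda^2)$ rings in all.

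Third, line 1 does not require looking at every constraint. We arrange the constraints in a binary tree. Each node stores a few random linear combinations of the functions $v_i/\mu_i$ below it, with Cauchy coefficients. Evaluating these combinations estimates the total rate in the subtree, so a ring can be found by walking down from the root.

**Theorem 1.** *Fix $N$ and $\sigma,\delta\in(0,1/2)$. LazyCheck answers up to $N$ queries $(w_t,h_t)$, each of which may depend on the earlier answers. It returns $\alpha_t\in[0,h_t]$, and either accepts, in which case $\alpha_t=h_t$, or names an $i$ with $g_i(w_t)>-\sigma$. With probability $1-\delta$:*

1. *After every query at which $W=\sum_t\alpha_t\ge1$, the average $\bar w=\sum_t\alpha_tw_t/W$ satisfies all $m$ constraints.*
2. *The total time, including initialization, is $\tilde O\big(r(m+N)\big)$.*

*Proof.* In Appendix A. ∎

### 3.2 LazySGD: Bounded Penalty

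We first work in the setting of Cotter et al. Suppose that the subgradients of the $g_i$ have norm at most $L$, and that

$$f(w)+\gamma\max\{0,g(w)\}\ge f^*\qquad\text{for all }w\in\mathcal W, \tag{2}$$

which follows from their Lemma 1. Algorithm 2 is the switching subgradient method of Polyak (1967), with LazyCheck as its feasibility test.

Let $\sigma=GD/(\gamma\sqrt T)$. We may assume that $\sigma<1$, since otherwise SGD on $\mathcal W$, ignoring the constraints, already achieves the bound below.

> **Algorithm 2 (LazySGD).** Set up LazyCheck for the functions $(g_i-2\sigma)/3$ with margin $\sigma/3$. Let $\eta=D/(G\sqrt T)$ and choose $w\in\mathcal W$. Until $W\ge T$:
>
> 1. Query $(w,1)$, obtaining a weight $\alpha$.
> 2. If the query is rejected, naming $i$, take $a\in\partial g_i(w)$. Otherwise take $a=0$.
> 3. Draw $\chi\sim\mathrm{Bernoulli}(\alpha)$. If $\chi=1$, draw $\check\Delta$ at $w$.
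> 4. Update $w\leftarrow\Pi\big(w-\eta\chi\check\Delta-\sigma a/(2L^2)\big)$.
>
> Return $\bar w$.

**Theorem 2.** *Assume (2) and $T\ge\ell^2$. With probability $1-\delta$, LazySGD uses $O(T)$ stochastic subgradients, runs in time*

$$\tilde O\Big(mr+rT\big(1+\gamma^2L^2/G^2\big)\Big),$$

*and returns $\bar w$ with $f(\bar w)+\gamma\max\{0,g(\bar w)\}-f^*=O(GD\ell/\sqrt T)$.*

*Proof.* In Appendix B.1. ∎

The error bound controls the same quantity as the guarantee for LightTouch. In the running time, however, $m$ no longer multiplies any power of $1/\epsilon$.

### 3.3 EllipsoidSGD: No Penalty

To remove $\gamma$, we learn the shape of the feasible set from the rejections, as in the ellipsoid method. The shape is stored in a matrix $H$.

Multiplying every stochastic subgradient by $H^{-1}$ would cost $d^2$ per step. We therefore keep two iterates. The first, $x$, takes ordinary SGD steps. The second, $z$, handles the constraints and moves only once per round. A multiplier $y$ ties their averages together. This splitting is in the spirit of gradient sliding (Lan, 2016; Thekumparampil et al., 2020), and the quadratic $q$ below resembles the surrogate loss of Hazan et al. (2007).

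Rescale so that $G=D=1$, and round $T$ up to a square $n^2$. For a large absolute constant $C\ge100$, set

$$R^2=C\ell,\qquad \sigma=\beta/n,\qquad c=\frac1{d\ln(R/\sigma)},$$

and let $h_0$ be the largest power of two not exceeding $c/R^2$. Write $\|v\|_H^2=v^\top Hv$ and $\|v\|_*^2=v^\top H^{-1}v$.

> **Algorithm 3 (EllipsoidSGD).** Set up LazyCheck with margin $\sigma$. Let $x=z\in\mathcal W$, $y=0$ and $H=100I$. Perform the following round until $W\ge n$.
>
> 1. *Constraints.* For $h=h_0,2h_0,\dots,1$, query $p=z-60hH^{-1}y$ with cap $h$, stopping at the first rejection. A point outside $\mathcal W$ is rejected with weight $0$, without calling the oracle. Let $\alpha$ be the total weight of these points, and $\bar p$ their weighted average.
> 2. *Objective.* If $\alpha=0$, set $y'=y$. Otherwise let $k=\lceil100n\alpha\rceil$ and $\omega=\alpha/k$, and take $k$ steps
> $$x\leftarrow\Pi\Big(x-\tfrac{\chi}{n}\check\Delta+\omega\big(y+\alpha(\bar p-x)\big)\Big),\qquad\chi\sim\mathrm{Bernoulli}(n\omega),$$
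> drawing $\check\Delta$ at $x$ only when $\chi=1$. Let $\bar x$ be the average of the $k$ starting points, and set $y'=y+\alpha(\bar p-\bar x)$.
> 3. *Shape.* If no point was rejected, let $q=0$. If $p$ was rejected, take $a$ as in Lemma 1 and let
> $$b=\frac a{7R\|a\|_*},\qquad \xi(w)=\langle b,w-p\rangle,\qquad q=c(\xi+\xi^2).$$
> Replace $z$ and $H$ by the minimizer and Hessian of $w\mapsto\frac12\|w-z\|_H^2+\alpha\langle y',w\rangle+q(w)$. Replace $y$ by $y'$.
>
> Return $\bar w$.

**Theorem 3.** *Let $T\ge\ell^2$. With probability $1-\delta$, EllipsoidSGD uses $O(T)$ stochastic subgradients and returns a point $\bar w$ that satisfies every constraint, with*

$$f(\bar w)-f^*=O\big(GD\ell/\sqrt T\big).$$

*Its running time is $O(dT)+\tilde O\big(mr+(r+d^2)(\sqrt T+d^2)\big)$. For linear and convex quadratic constraints, this is*

$$O(dT)+\tilde O(mr+d^4).$$

*Proof.* In Appendix B.2. ∎

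The error is that of projected SGD, and the term $O(dT)$ is the time needed to read the stochastic subgradients. Neither has any dependence on the constraints, not even a logarithmic one.

Restarting gives a high-probability bound for strongly convex objectives. Cotter et al. obtained only an in-expectation bound for this case.

**Corollary 1.** *Suppose that $f$ is $\lambda$-strongly convex, $\mathcal W$ is a ball, and $r=O(d^2)$. With probability $1-\delta$, a feasible $\bar w$ with $\|\bar w-w^*\|^2\le\epsilon<D^2$ can be found using $T=O(G^2\ell^2/(\lambda^2\epsilon))$ stochastic subgradients and $O(dT)+\tilde O(mr+d^4)$ time.*

*Proof.* In Appendix B.3. ∎

### 3.4 High Accuracy

When exact subgradients are available, LazyCheck can be handed to a cutting-plane method.

**Theorem 4.** *Suppose that an oracle returns the value and a subgradient of $f$, and let $\epsilon\le GD$. With high probability, a feasible $\epsilon$-suboptimal point can be found using $\tilde O(d)$ oracle calls and*

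$$\tilde O\big(r(m+d)+d^3\big)$$

*time. The dependence on $GD/\epsilon$ is polylogarithmic. In particular, a convex quadratic objective with $m$ convex quadratic constraints can be minimized in time $\tilde O(md^2+d^3)$.*

*Proof.* In Appendix C. ∎

### 3.5 Conic Constraints

Now let constraint $i$ be

$$s_i(w)=A_i\phi(w)\in\mathcal K_i ,$$

where $\mathcal K_i\subset\mathbb R^{k_i}$ is a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier $F_i$. We require $s_i$ to be concave in the order defined by $\mathcal K_i$, which is automatic when $s_i$ is affine.

Fix $\mathbf e_i\in\operatorname{int}\mathcal K_i$ with $\mathbf e_i\pm s_i(w)\in\mathcal K_i$ on $\mathcal W$, and define

$$g_i(w)=\min\{t:\ s_i(w)+t\,\mathbf e_i\in\mathcal K_i\}.$$

This function is convex, satisfies $|g_i|\le1$, and is nonpositive exactly where the constraint holds. We assume that $O(k_ir)$ time suffices to evaluate $g_i$ and a subgradient, and to multiply a vector by $(\nabla^2F_i)^{1/2}$.

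Section 2.1 is the case $\mathcal K_i=\mathbb R_+$, $F_i=-\ln$ and $\mathbf e_i=1$. Second-order cones also qualify, with $\nu=2$. For them $F(t,u)=-\ln(t^2-\|u\|^2)$, the square root of the Hessian is diagonal plus rank one, and $\mathbf e_i$ can be a multiple of $(1,0)$.

**Theorem 5.** *Let $M=\sum_ik_i$ and $k_{\max}=\max_ik_i$. Theorem 1 holds for conic constraints, with total time*

$$\tilde O\big(\nu Mr+\sqrt\nu\,k_{\max}rN\big).$$

*Proof.* In Appendix A. ∎

Our algorithms touch the constraints only through the oracle and one subgradient per rejection, so they apply unchanged. For second-order cones of dimension $O(d)$, the input has size $O(Md)$. The times in Theorems 3 and 4 become $O(dT)+\tilde O(Md+d^4)$ and $\tilde O(Md+d^3)$.

## 4 Theoretical Comparison

**Table 2: A stochastic convex objective with $m$ dense linear constraints.** We take $G=D=L=1$ and $\gamma\ge1$, and omit constants and logarithms.

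| Method | Subgradients of $f$ | Total time |
|---|---|---|
| Projected SGD | $1/\epsilon^2$ | $1/\epsilon^2$ projections |
| Thekumparampil et al. (2020) | $1/\epsilon^2$ | $d/\epsilon^2$, plus $1/\epsilon$ projections |
| FullTouch (Cotter et al., 2016) | $\gamma^2/\epsilon^2$ | $md\gamma^2/\epsilon^2$, plus one projection |
| LightTouch (Cotter et al., 2016) | $\gamma^2/\epsilon^2$ | $(m+d)\gamma^2/\epsilon^2+md(\gamma/\epsilon)^{3/2}$, plus one projection |
| **LazySGD** | $1/\epsilon^2$ | $md+d\gamma^2/\epsilon^2$, plus one projection |
| **EllipsoidSGD** | $1/\epsilon^2$ | $md+d/\epsilon^2+d^4$ |

Once $m$ or $1/\epsilon^2$ exceeds $d^3$, the running time of EllipsoidSGD is within logarithmic factors of the time needed to read its constraints and subgradients.

Sharper bounds than those in the first four rows are known for the special case of minimizing the maximum of $m$ linear functions over a ball. They include $(m+d)/\epsilon^2$ (Clarkson et al., 2012), $md+\sqrt{md(m+d)}/\epsilon$ (Carmon et al., 2019), and $md+m(d/\epsilon)^{2/3}+d/\epsilon^2$ (Carmon et al., 2024). Karmarkar et al. (2026) use $\tilde O(\epsilon^{-2/3})$ full matrix-vector products. In each of these, $m$ multiplies a power of $1/\epsilon$. The epigraph form of this problem satisfies (2) with $\gamma=1$, so Theorem 2 gives $md+d/\epsilon^2$.

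**Table 3: High-accuracy optimization with $m$ dense convex quadratic constraints**, again omitting logarithms.

| Method | Total time |
|---|---|
| Classical interior point (Nesterov and Nemirovskii, 1994) | $\sqrt m\,(m+d)d^2$ |
| Cutting planes with exact separation (Lee et al., 2015) | $md^3$ |
| **Theorem 4** | $md^2+d^3$ |

For linear programs, Theorem 4 recovers the $\tilde O(md+d^3)$ bound of van den Brand et al. (2020), later improved to $\tilde O(md+d^{2.5})$ (van den Brand et al., 2021). We claim no improvement there. We are not aware of an earlier nearly linear bound for quadratic constraints, for second-order cone constraints, or for a black-box objective.

## 5 Practical Considerations

Our bounds concern dense input. A linear combination of sparse constraints is usually dense, so we do not obtain time proportional to the number of nonzeros. This matters for constraints such as the lattice monotonicity constraints in the experiments of Cotter et al.

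The logarithmic factors have not been optimized, and we have not tested the algorithms experimentally. The analysis stores $O(\Lambda^3)$ combinations at each node of the tree.

The term $\kappa_ie^{-\Lambda}$ keeps every remembered slack above an inverse polynomial, so the clock rates are polynomially bounded. We have not carried out a full finite-precision analysis.

## 6 Conclusions

An algorithm that returns an average does not need to know whether each iterate is feasible. Enforcing feasibility only of the average reduces the amortized cost of separation from $m$ constraint checks to polylogarithmically many, whenever constraints can be added together. Two questions remain: whether the $d^4$ term in Theorem 3 can be lowered to the cost of linear programming, and whether sparsity can be exploited.

## Appendix A: Analysis of LazyCheck

We prove Theorem 5, which contains Theorem 1.

Write $\|v\|_S=\|(\nabla^2F(S))^{1/2}v\|_2$ for the local norm of a barrier $F$ at $S\in\operatorname{int}\mathcal K$. We use four standard facts (Nesterov and Nemirovskii, 1994, Sections 2.1 and 2.3). All are immediate for $F=-\ln$, where $\|v\|_S=|v|/S$.

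- **(B1)** If $\|S-\mu\|_\mu\le\frac12$, then $S\in\operatorname{int}\mathcal K$ and $\frac12\|v\|_\mu\le\|v\|_S\le2\|v\|_\mu$ for all $v$.
- **(B2)** $|\langle\nabla F(S),v\rangle|\le\sqrt\nu\,\|v\|_S$ for all $v$.
- **(B3)** If $v\in\mathcal K$, then $\langle\nabla F(S),v\rangle\le-\|v\|_S$. In particular, $F(S+v)\le F(S)$.
- **(B4)** $F(tS)=F(S)-\nu\ln t$ for $t>0$.

For cones, Algorithm 1 uses

$$v_i(w)=s_i(w)-\sigma\mathbf e_i,\qquad S_i=(1+\kappa_i)e^{-\Lambda}\mathbf e_i+\sum_t\alpha_tv_i(w_t),\qquad\lambda_i=\Lambda\|v_i(w)\|_{\mu_i}.$$

Initially $\mu_i=S_i$. Line 5 rejects when $v_i(w)\notin\mathcal K_i$, which is equivalent to $g_i(w)>-\sigma$.

Set

$$\Lambda=C_0\ln\frac{2\nu mN}{\sigma\delta},\qquad Q=\big\lceil17\sqrt\nu N+25\nu\Lambda^2\big\rceil .$$

For a large enough absolute constant $C_0$, we have $\Lambda\ge1+\lceil\log_2m\rceil+\ln(1+N)$ and

$$m^2N(Q+2)\,e^{-\Lambda/2}\le\sigma\delta/100. \tag{3}$$

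### A.1 Counting Rings

We first analyze the *ideal process*, in which line 1 is sampled exactly.

**Lemma 2.** *With probability $1-\delta/2$, the following hold throughout the ideal process.*

1. *Every $S_i$ lies in $\operatorname{int}\mathcal K_i$.*
2. *Constraint $i$ rings at most $17\sqrt\nu N_i+25\nu\Lambda^2$ times, where $N_i$ is the number of rejections naming $i$.*
3. *$\bar w$ is feasible whenever $W\ge1$.*

*Proof.* Use the total weight as a continuous time variable. Call the integral of $\lambda_i$ since the last ring of $i$, or since the start, its *hazard*. Stop the process if some hazard reaches $\Lambda/2$, or if some constraint rings $Q+1$ times.

Each clock rings when its hazard reaches a fresh standard exponential variable. The first kind of stop therefore has probability at most $m(Q+1)e^{-\Lambda/2}$.

Until the process stops, the triangle inequality bounds $\|S_i-\mu_i\|_{\mu_i}$ by the hazard divided by $\Lambda$, which is at most $1/2$. Thus (B1) applies, and $S_i\in\operatorname{int}\mathcal K_i$.

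Fix $i$. Let $U_i$ and $V_i$ be the integrals of $\lambda_i$ over the times at which $v_i(w)\in\mathcal K_i$ and $v_i(w)\notin\mathcal K_i$, respectively. Let $P_i$ count the rings at times of the first kind. The rings at times of the second kind are exactly the $N_i$ rejections.

At times of the first kind, (B1) and (B3) show that $F_i(S_i)$ decreases at rate at least $\lambda_i/(2\Lambda)$. At times of the second kind, (B1) and (B2) show that it increases at rate at most $2\sqrt\nu\lambda_i/\Lambda$. Incrementing $\kappa_i$ can only decrease it. Hence

$$\tfrac12U_i-2\sqrt\nu\,V_i\le\Lambda\big(F_i(e^{-\Lambda}\mathbf e_i)-F_i(S_i)\big).$$

The total weight is at most $N$, and $(1+\kappa_i)e^{-\Lambda}\le1$. Therefore $(1+N)\mathbf e_i-S_i\in\mathcal K_i$. By (B3) and (B4), the right-hand side above is at most $\nu\Lambda(\Lambda+\ln(1+N))\le2\nu\Lambda^2$. This gives

$$U_i\le4\sqrt\nu\,V_i+4\nu\Lambda^2. \tag{4}$$

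The counting processes $P_i$ and $N_i$ have compensators $U_i$ and $V_i$. Consequently

$$\exp\big(P_i-(e-1)U_i\big)\qquad\text{and}\qquad\exp\big((1-e^{-1})V_i-N_i\big)$$

are nonnegative supermartingales starting at $1$. By the maximal inequality, with probability $1-2me^{-\Lambda}$, at all times and for all $i$,

$$P_i\le2U_i+\Lambda,\qquad V_i\le2N_i+2\Lambda .$$

Together with (4), these imply $P_i+N_i\le17\sqrt\nu N_i+25\nu\Lambda^2\le Q$. This excludes the second kind of stop. By (3), claims 1 and 2 hold with the stated probability.

Finally, suppose that $W\ge1$. By (3), $(1+\kappa_i)e^{-\Lambda}\le\sigma W$, so

$$\sum_t\alpha_ts_i(w_t)=S_i+\big(\sigma W-(1+\kappa_i)e^{-\Lambda}\big)\mathbf e_i\in\mathcal K_i .$$

Concavity of $s_i$ gives $s_i(\bar w)\in\mathcal K_i$. ∎

### A.2 Finding the Next Ring

Since $\phi$ has a constant coordinate, we can write $v_i(w)=\tilde A_i\phi(w)$. Place the constraints at the leaves of a balanced binary tree, and identify each node $B$ with its set of leaves.

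Let $K$ be the smallest odd integer with $K\ge128\Lambda^3$. For $i\le m$ and $j\le K$, independently draw $\zeta_{ij}\in\mathbb R^{k_i}$ as a standard Gaussian vector divided by an independent standard Gaussian scalar. For any fixed $v$, the variable $\langle\zeta_{ij},v\rangle$ is $\|v\|_2$ times a standard Cauchy variable.

Node $B$ stores the vectors

$$c_{Bj}=\sum_{i\in B}\tilde A_i^\top\big(\nabla^2F_i(\mu_i)\big)^{1/2}\zeta_{ij}\in\mathbb R^r,\qquad j=1,\dots,K .$$

Building the tree takes $O(KMr)$ time. Updating it after a change of $\mu_i$ takes $O(K(k_i+\Lambda)r)$ time.

We estimate $\lambda_B=\sum_{i\in B}\lambda_i$, in $O(Kr)$ time, by

$$\hat\lambda_B=\Lambda\operatorname*{median}_j|\langle c_{Bj},\phi(w)\rangle| .$$

Let $\varepsilon=1/(4\Lambda)$. Call a state $(w,\mu)$ *accurate* if $e^{-\varepsilon}\lambda_B\le\hat\lambda_B\le e^{\varepsilon}\lambda_B$ for every node $B$.

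**Lemma 3.** *A state chosen independently of $\zeta$ is accurate with probability at least $1-4me^{-\Lambda}$.*

*Proof.* By stability of the Cauchy distribution, the $K$ variables $\Lambda\langle c_{Bj},\phi(w)\rangle$ are independent copies of $\lambda_BX$, where $X$ is standard Cauchy. We have $\Pr(|X|\le e^{\pm\varepsilon})=\frac2\pi\arctan e^{\pm\varepsilon}$, which differs from $\frac12$ by at least $\varepsilon/4$. By Hoeffding's inequality, the median is out of range with probability at most $2e^{-K\varepsilon^2/8}\le2e^{-\Lambda}$. There are fewer than $2m$ nodes. ∎

We implement line 1 by thinning. Generate proposals at the times of a Poisson process of rate $2\hat\lambda_{\rm root}$. For each proposal, walk down from the root, choosing each child with probability proportional to its estimate. Suppose the walk reaches leaf $i$, and let $p_i$ be the product of the probabilities used. Compute $\lambda_i$ exactly, and keep the proposal with probability

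$$\frac{\lambda_i}{2\hat\lambda_{\rm root}\,p_i}. \tag{5}$$

Stop at the first kept proposal, or when the weight cap is reached.

In an accurate state, each step of the walk distorts the true proportions by a factor of at most $e^{2\varepsilon}$. The depth is at most $\Lambda-1$, so $\hat\lambda_{\rm root}p_i$ is within a factor $e^{1/2}$ of $\lambda_i$. Thus (5) lies in $[\frac14,1]$, and the kept proposals form independent Poisson processes with rates exactly $\lambda_i$.

*Proof of Theorems 1 and 5.* For every fixed $\zeta$, the implementation has the same transition law as the ideal process in accurate states. We can therefore couple it with an ideal process that is independent of $\zeta$, so that the two agree until an inaccurate state is reached.

On the event of Lemma 2, the ideal process visits at most $N+mQ$ states. Apply Lemma 3 to its first $N+mQ$ states. By (3), all are accurate with probability at least $1-\delta/4$.

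Each proposal of $i$ in an accurate state is kept with conditional probability at least $1/4$. The probability that $\lceil4\Lambda\rceil$ proposals of $i$ are discarded in succession, from the start or after a given ring of $i$, is at most $e^{-\Lambda}$. By (3), with probability $1-\delta/4$ this never happens.

On these events, constraint $i$ is proposed $O(\Lambda(\sqrt\nu N_i+\nu\Lambda^2))$ times. Each proposal, including any resulting update, costs $O(K(k_i+\Lambda)r)$. Each query costs a further $O(Kr)$. Summing over $i$ and using $\sum_iN_i\le N$ gives the time bound. Feasibility is claim 3 of Lemma 2. ∎

## Appendix B: Analyses of LazySGD and EllipsoidSGD

Both algorithms run LazyCheck with failure probability $\delta/2$. The query bounds proved below hold for every prefix of a run. We set the oracle's budget $N$ to twice these bounds, so it is not exhausted.

Both algorithms also draw a stochastic subgradient at step $j$ only with some probability $\pi_j$. The following lemma accounts for this.

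**Lemma 4.** *Let $u\in\mathcal W$ be fixed and $T\ge\ell^2$. Suppose that $x_j\in\mathcal W$ and $\pi_j\in[0,1]$ are determined before $\chi_j\sim\mathrm{Bernoulli}(\pi_j)$ and $\check\Delta_j$ are drawn, and that $\sum_j\pi_j\le3T$. With probability $1-\delta/2$, we have $\sum_j\chi_j=O(T)$ and, for every $t$,*

$$\sum_{j\le t}\pi_j\big(f(x_j)-f(u)\big)\le\sum_{j\le t}\chi_j\langle\check\Delta_j,x_j-u\rangle+O(GD\ell\sqrt T).$$

*Proof.* We use Freedman's (1975) inequality. A martingale starting at zero, with increments at most $b$ and total conditional variance at most $v$, ever exceeds $\sqrt{2vs}+\frac23bs$ with probability at most $e^{-s}$. Take $s=\ell^2$.

For the first claim, apply it to $\sum_j(\chi_j-\pi_j)$ with $b=1$ and $v=3T$. For the second, convexity shows that $\chi_j\langle\check\Delta_j,x_j-u\rangle$ has conditional mean at least $\pi_j(f(x_j)-f(u))$. Apply the inequality to the shortfalls from these conditional means, with $b=2GD$ and $v=3TG^2D^2$. ∎

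### B.1 Proof of Theorem 2

For the shifted constraints, Theorem 1 says that a rejection has $g_i(w)>\sigma$, and that $g(\bar w)\le2\sigma$ once $W\ge1$.

At a rejection, convexity gives $\langle a,w-w^*\rangle>\sigma$. Since $\Pi$ is nonexpansive, one iteration changes $\frac12\|w-w^*\|^2$ by at most

$$-\eta\chi\langle\check\Delta,w-w^*\rangle+\eta^2G^2\chi-\frac{\sigma^2}{4L^2}\mathbf 1[\text{rejection}].$$

Sum over any prefix of the run, and let $J$ be its number of rejections. Since $W\le2T$, Lemma 4 and Jensen's inequality give

$$\eta W\big(f(\bar w)-f^*\big)+\frac{J\sigma^2}{4L^2}\le O(D^2\ell). \tag{6}$$

If $W<1$, the first term is at least $-\eta GD\ge-D^2$. If $W\ge1$, then by (2) it is at least $-2\eta W\gamma\sigma\ge-4D^2$. In either case,

$$J=O(\ell L^2D^2/\sigma^2)=O(\ell T\gamma^2L^2/G^2).$$

At most $T$ queries are accepted, so Theorem 1 gives the running time.

At termination $W\ge T$, and (6) gives $f(\bar w)-f^*\le O(GD\ell/\sqrt T)$. The penalty adds at most $2\gamma\sigma=2GD/\sqrt T$. ∎

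### B.2 Proof of Theorem 3

Take $u$ from Lemma 1 with $\theta=1/n$. Each round has weight $\alpha\le2$, so $W\le n+2\le3n$ throughout. Lemma 4 applies with $\pi_j=n\omega$, since these sum to $nW\le3T$. We condition on its event and on that of Theorem 1.

Define

$$\mathcal E=\tfrac12\|u-z\|_H^2+\tfrac12\|y\|^2+\tfrac12\|x-u\|^2 .$$

We show by induction that $\mathcal E\le R^2/2$ between rounds. Initially $\mathcal E\le51$, so this holds for large $C$. Assume that it holds at the start of every round up to the current one. No constant hidden in $O(\cdot)$ in Steps 1–4 depends on $C$.

Since $H\succeq100I$, we have $\|\cdot\|_*\le\|\cdot\|/10$. In each of these rounds, therefore,

$$\|u-z\|_H\le R,\qquad\|y\|_*\le R/10,\qquad\|z-p\|_H=60h\|y\|_*\le6R .$$

At a rejection, these bounds and Lemma 1 give

$$-1\le\xi(u)\le-\sigma\|b\|,\qquad|\xi(z)|\le1. \tag{7}$$

In particular, $q(u)\le0$ and $\|b\|\le1/\sigma$.

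**Step 1: there are few rejections.** A rejection replaces $H$ by $H+2cbb^\top$. This multiplies $\det H$ by $1+2c/(49R^2)\ge\exp(c/(49R^2))$, and adds at most $2c/\sigma^2$ to its trace.

After $J$ rejections, put $s=cJ/(49R^2d)$. The AM–GM inequality for the eigenvalues of $H/100$ gives $e^s\le1+R^2s/\sigma^2$. Since $e^s-1\ge se^{s/2}$, it follows that $s\le4\ln(R/\sigma)$. By the choice of $c$,

$$J\le196R^2/c^2. \tag{8}$$

**Step 2: the change in the $z$ term.** Let primes denote values after the round, let $h$ be the last cap used, and put $\Delta=y'-y$. If $\alpha=0$, terms multiplied by $\alpha$ are read as zero.

Completing the square in line 3 of Algorithm 3 gives

$$\tfrac12\|u-z'\|_{H'}^2-\tfrac12\|u-z\|_H^2=\alpha\langle y',u-z\rangle+q(u)-q(z)+\tfrac12\|\alpha y'+\nabla q(z)\|_{(H')^{-1}}^2 .$$

Let the queries of the round have caps $h_j$ and weights $\alpha_j$, and put $A=\sum_j\alpha_jh_j$. The caps double, so $\alpha\le2h$ and $A\le4/3$. If $h>h_0$, the query with cap $h/2$ was accepted, so $A\ge h^2/4$.

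Since $\alpha(\bar p-z)=-60AH^{-1}y$,

$$\alpha\langle y',\bar p-z\rangle\le-30A\|y\|_*^2+40\|\Delta\|_*^2 .$$

Since $H'\succeq H$,

$$\tfrac12\|\alpha y'+\nabla q(z)\|_{(H')^{-1}}^2\le6h^2\|y\|_*^2+6\|\Delta\|_*^2+\tfrac32\|\nabla q(z)\|_*^2 .$$

At a rejection, (7) gives $\|\nabla q(z)\|_*\le3c/(7R)$. Moreover,

$$-q(z)\le c|\xi(z)|\le\frac{60c}{7R}\,h\|y\|_*\le h^2\|y\|_*^2+\frac{19c^2}{R^2}.$$

The total coefficient of $\|y\|_*^2$ is at most $7h^2-30A$, which is nonpositive if $h>h_0$. If $h=h_0$, the round ended in a rejection, and this term contributes at most $7h_0^2R^2/100\le0.07c^2/R^2$. Also $46\|\Delta\|_*^2\le\frac12\|\Delta\|^2$. Altogether,

$$\tfrac12\|u-z'\|_{H'}^2-\tfrac12\|u-z\|_H^2\le\alpha\langle y',u-\bar p\rangle+\tfrac12\|\Delta\|^2+\frac{20c^2}{R^2}\mathbf 1[\text{rejection}]. \tag{9}$$

**Step 3: the changes in the $y$ and $x$ terms.** By the definition of $y'$,

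$$\tfrac12\|y'\|^2-\tfrac12\|y\|^2=\alpha\langle y',\bar p-\bar x\rangle-\tfrac12\|\Delta\|^2. \tag{10}$$

Only points of $\mathcal W$ receive weight, so $\bar p\in\mathcal W$ and $\|y+\alpha(\bar p-x)\|\le R+2$. One step of line 2 therefore changes $\frac12\|x-u\|^2$ by at most

$$-\frac\chi n\langle\check\Delta,x-u\rangle+\omega\langle y+\alpha(\bar p-x),x-u\rangle+\frac\chi{n^2}+\omega^2(R+2)^2. \tag{11}$$

The second term is concave in $x$. By Jensen's inequality, its sum over the round is at most $\alpha\langle y',\bar x-u\rangle$.

**Step 4: closing the induction.** Add (9), (10) and (11) over all rounds so far. The inner products with $y'$ cancel, as do the terms $\frac12\|\Delta\|^2$.

By (8), the rejections contribute $O(1)$. Since $\omega\le1/(100n)$, we have $\sum\omega^2\le W/(100n)\le0.03$. As $R\ge10$, the last terms of (11) contribute at most $R^2/20$. Let $X$ be the $\omega$-weighted average of all the points $x$. Lemma 4 and Jensen's inequality give

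$$\mathcal E+W\big(f(X)-f(u)\big)\le O(\ell)+R^2/20 .$$

By construction $y=W(\bar w-X)$, and $f(u)\le f^*+1/n$. Hence

$$W\big(f(X)-f(u)\big)\ge W\big(f(\bar w)-f^*\big)-\|y\|-3 .$$

Using $\|y\|\le1+\|y\|^2/4\le1+\mathcal E/2$, we obtain

$$\tfrac12\mathcal E+W\big(f(\bar w)-f^*\big)\le O(\ell)+R^2/20. \tag{12}$$

If $W\ge1$, then $\bar w$ is feasible by Theorem 1, and the second term on the left is nonnegative. If $W<1$, it is at least $-1$. Thus $\mathcal E\le O(\ell)+R^2/10$. This is at most $R^2/2$ when $C$ is large enough, which completes the induction.

**Step 5: error and running time.** At termination $W\ge n\ge1$. So $\bar w$ is feasible, and (12) gives $f(\bar w)-f^*=O(\ell/n)$.

A round without a rejection has weight at least $1$. By (8), there are at most $n+J=\tilde O(\sqrt T+d^2)$ rounds. Each makes $O(\log(1/h_0))$ queries and spends $O(d^2)$ time on matrix operations, with $H^{-1}$ maintained by rank-one updates.

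Line 2 takes at most $100nW+n+J=O(T+J)$ steps in total, each costing $O(d)$. Adding the cost of the oracle gives the first time bound. For $r=O(d^2)$, the second follows from the inequality $d^2\sqrt T\,P\le dT+d^3P^2$, where $P$ is the polylogarithmic factor. ∎

### B.3 Proof of Corollary 1

Let $D_k=2^{-k}D$, and let $K$ be the smallest index with $D_K^2\le\epsilon$. Stage $k\le K$ starts from a point $w_{k-1}$ within $2D_k$ of $w^*$. It applies Theorem 3 on

$$\mathcal W_k=\mathcal W\cap B(w_{k-1},4D_k),$$

with failure probability $\delta_k=2^{k-K-1}\delta$. Projection onto an intersection of two balls takes $O(d)$ time.

The set $\mathcal W_k$ has diameter at most $8D_k$, and contains $(1-2^{-k})w^*+2^{-k}\mathcal W$. It therefore satisfies the assumption of Section 2.2 with parameter $2^{-k}\beta/8$.

Take $T_k=\Theta(G^2\ln(4/\delta_k)/(\lambda^2D_k^2))$. This is at least $\ln(4/\delta_k)$, because strong convexity implies $\lambda D=O(G)$. Theorem 3 returns a feasible $w_k$ with $f(w_k)-f^*\le\lambda D_k^2/2$, and hence $\|w_k-w^*\|\le D_k$.

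The sum of the $T_k$ is $O(G^2\ell^2/(\lambda^2\epsilon))$, and there are logarithmically many stages. ∎

## Appendix C: Proof of Theorem 4

We use the cutting-plane theorem of Lee, Sidford and Wong (2015). Given a separation oracle for a convex set inside a box of radius $D$, their method either finds a point of the set or certifies that it contains no ball of radius $\varrho$. With high probability it makes $O(d\log(dD/\varrho))$ oracle calls and takes $O(d^3\log^{O(1)}(dD/\varrho))$ further time.

Let $\theta=\epsilon/(2GD)$ and $\sigma=\theta\beta$. For a level $\tau$, define

$$X_\tau=\{w\in\mathcal W:\ f(w)\le\tau,\ g(w)\le-\sigma\}.$$

A *trial* at level $\tau$ runs the cutting-plane method on $X_\tau$ with $\varrho=\sigma D$, using a fresh copy of LazyCheck with margin $\sigma$. A query $p$ is answered as follows.

1. If $p\notin\mathcal W$, cut with $p-\Pi(p)$.
2. Otherwise, if $f(p)>\tau$, cut with a subgradient of $f$. If that subgradient is zero, $X_\tau$ is empty and the trial fails.
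3. Otherwise, send $(p,1)$ to LazyCheck. If it rejects, cut with a subgradient of the named constraint, again failing if that subgradient is zero. If it accepts, stop and declare the trial successful.

Every cut is valid for $X_\tau$, and a point of $X_\tau$ is never rejected.

In a successful trial $W\ge1$, so $\bar w$ is feasible. Only points with $f\le\tau$ received weight, so $f(\bar w)\le\tau$.

If $\tau\ge f^*+\epsilon/2$, then $X_\tau$ contains a ball of radius $\sigma D$ by Lemma 1. The cutting-plane method cannot certify otherwise, so the trial succeeds.

Choose any $w_0\in\mathcal W$, and bisect on $\tau\in[f(w_0)-GD,\ f(w_0)+2GD]$. Keep a successful upper endpoint, and a lower endpoint below $f^*+\epsilon/2$. After $O(\log(2GD/\epsilon))$ trials the interval has length at most $\epsilon/2$, and the upper endpoint provides a feasible $\epsilon$-suboptimal point.

Each trial makes $N=\tilde O(d)$ queries. By Theorem 1, it takes $\tilde O(r(m+d)+d^3)$ time. For quadratic programs, $r=O(d^2)$ and each evaluation of the objective costs $O(d^2)$, giving $\tilde O(md^2+d^3)$. ∎
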